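\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{tikz}

\newcommand{\gM}{\mathcal{M}}
\newcommand{\down}{{\downarrow}}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\kn}{\text{\normalfont\textcircled{\footnotesize k}}}
\newcommand{\logic}{$\mathcal{B}(\dia{r},\kn)$\xspace}
\newcommand{\logicsat}{$\mathcal{B}(\dia{r},\kn)$-{\normalfont\scshape sat}\xspace}
\newcommand{\di}{\lozenge}
\newcommand{\bx}{\square}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Red}{\mathit{Red}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Undecidability Proof for\\ a Very Simple Modal Logic with Binding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hoffmann showed that satisfiability is undecidable for the modal logic
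with one relation, no propositional symbols, and a constant telling
whether the current state has been visited before. We give a short proof
of this theorem by translating first-order logic directly. No grid has to
be enforced: a single induction, valid on arbitrary frames, serves both
directions of the reduction. The same proof shows that satisfiability on
finite frames is undecidable.
\end{abstract}

\section{Hybrid Logics and Binders}

In hybrid logics, the binder $\down x$ gives the name $x$ to the current
state. Blackburn and Seligman~\cite{bs95} derived undecidability from this
ability by means of a \emph{spy point}, a state from which all the
relevant part of a model can be inspected. Undecidability persists without
propositional symbols~\cite{abm99} and, if they are allowed, with a single
name~\cite{marx02}.

When names are plentiful, there is a quick route to such results. Moving
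to a successor of the spy point and naming it amounts to a first-order
quantifier, so first-order sentences can be translated into the hybrid
language. Translations of this kind are found in \cite{tcf05,mssw08}.

\section{Binding with a Memory}

Memory logics~\cite{affm11} replace names with one set of stored states. A
formula can ask whether a state is in this set, but not when or why it was
put there. The language \logic goes further. It has no propositional
symbols, and every state is stored as soon as the evaluation leaves it.

Hoffmann~\cite{hoffmann15} showed that even this language is undecidable.
His proof, the only earlier one we know of, adapts the tiling reduction of
\cite{marx02}. It uses seventeen conjuncts and families of conjuncts, which
set up a spy point, simulate a binder, enforce two functional and
confluent grid relations, and lay the tiles.

We show that the quick route is still open. From \cite{hoffmann15} we keep
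the spy point and two devices: recording a choice by visiting an auxiliary
\emph{switch} state, and labelling states with finite chains. (Chains also
serve to eliminate propositional symbols in \cite{halpern95,cr03}, and the
memory holds Boolean assignments in \cite{afgm09}.) The simplification
comes from letting a switch denote a \emph{set} of its predecessors, and
taking these sets as the individuals of a first-order structure. A switch
then has a meaning in every frame, and we never need to force it to belong
to exactly one state.

The only result used without proof is the Church--Turing theorem in the
form given by Kalm\'ar's reduction \cite{kalmar37,bgg97}:
\emph{satisfiability of first-order sentences with a single binary
relation symbol is undecidable}.

\section{The \logic fragment}

Formulas are given by the following grammar, where $\di$ stands for the
remember-and-move operator $\dia{r}$:
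$$F ~ ::= ~ \kn ~ \mid ~ \neg F ~ \mid ~ F \wedge F ~ \mid ~ \di F$$
They are evaluated in a frame $\gM=\dia{W,R}$, with a memory
$S\subseteq W$, at a state $u\in W$. The Boolean clauses are the usual
ones, and:
$$
\begin{array}{lcl}
\gM,S,u \models \kn & \mbox{iff} & u \in S\\
\gM,S,u \models \di F & \mbox{iff} &
   \gM,S\cup\{u\},v \models F \mbox{ for some $v$ with } Ruv.
\end{array}
$$
We use the standard abbreviations $\bot$, $\top$, $\lra$ and $\bx$, and
say that $u$ \emph{sees} $v$ when $Ruv$.

\begin{definition}
\logicsat is the set of formulas $F$ such that $\gM,\emptyset,s\models F$
for some frame $\gM$ and some state $s$ of $\gM$.
\end{definition}

Let us first see how to tell stored states apart. The \emph{height} of a
state is the supremum, possibly infinite, of the lengths of the paths that
start from it. Whatever the memory, $\bx^m\bot$ holds exactly at the
states of height less than $m$. For $i\geq 0$, consider the macros:
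$$
\begin{array}{lll}
p_i & \equiv & \di\bx^{i+1}\bot \wedge \neg\di\bx^{i}\bot\\
\di_i F & \equiv & \di(p_i\wedge F)\\
\bx_i F & \equiv & \neg\di_i\neg F
\end{array}
$$
So $p_i$ holds at a state exactly when it has successors and their least
height is $i$. We then say that the state has \emph{colour}~$i$. Colours
do not depend on the memory, and a state has at most one colour.

A colour that occurs only once in the memory works as a name. Indeed, if
$w$ is the only state of colour $i$ in $S\cup\{u\}$, the semantics gives:
\begin{equation}\tag{$*$}\label{name}
\gM,S,u\models\di_i(\kn\wedge F)
\quad\mbox{iff}\quad
Ruw \mbox{ and } \gM,S\cup\{u\},w\models F.
\end{equation}
In particular, $\di_i\kn$ then says that $u$ sees $w$.

\section{Undecidability of \logicsat}

First-order formulas are built with $\neg$, $\wedge$ and $\exists$ from
atoms $Ex_ix_j$ and $x_i=x_j$, where $i,j\geq 1$. A formula is
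\emph{clean} if no quantifier lies in the scope of another quantifier on
the same variable. Renaming bound variables makes any sentence clean.

Our translation commutes with $\neg$ and $\wedge$, and its other clauses
are:
$$
\begin{array}{lll}
\Tr(\exists x_i\,\psi) & = & \di_i\di_0(\kn\wedge\Tr(\psi))\\[2pt]
\Tr(Ex_ix_j) & = & \di_0(\di_i\kn\wedge\di_0\di_j\kn)\\[2pt]
\Tr(x_i=x_j) & = & \bx_0(\di_i\kn\lra\di_j\kn)\ \wedge\
                   \bx_0\bx_0(\di_i\kn\lra\di_j\kn)
\end{array}
$$
Thus $x_i$ is assigned by visiting a state of colour $i$ and coming back.
Given a clean sentence $\varphi$ with variables among $x_1,\ldots,x_n$
($n\geq1$), let $\Red(\varphi)$ be the conjunction of:
\begin{enumerate}
\item $p_0$
\item $\Tr(\exists x_1\; x_1=x_1)$
\item $\bigwedge_{1\leq i,j\leq n,\ i\neq j}
       \Tr(\forall x_i\exists x_j\; x_i=x_j)$
\item $\Tr(\varphi)$
\end{enumerate}

To see what these formulas mean, take any frame $\gM=\dia{W,R}$ and any
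state $s$ of colour $0$, which will act as the spy point.
\begin{itemize}
\item $N$ is the set of endpoints of those paths of length $1$ or $2$ from
      $s$ whose states all have colour $0$.
\item For $1\leq i\leq n$, an \emph{$i$-switch} is a state $w$ of colour
      $i$ with $Rsw$ and $Rws$. Its \emph{value} is the set
      $[w]=\{u\in N\mid Ruw\}$.
\item $D_i$ is the set of values of the $i$-switches.
\item For $X,Y\subseteq N$, we write $E^sXY$ if there are $u\in X$ and
      $v\in Y$ with $Rsu$ and $Ruv$.
\end{itemize}
We call a first-order formula \emph{$s$-true} under an assignment if it
holds when each $x_i$ ranges over $D_i$, the symbol $E$ is read as $E^s$,
and $=$ is equality of sets.

\begin{lemma}\label{truth}
Let $s$ be a state of colour $0$ in a frame $\gM$. Let
$I\subseteq\{1,\ldots,n\}$, let $w_i$ be an $i$-switch for each $i\in I$,
and let $S$ be a memory with
$$S\cup\{s\}=\{s\}\cup\{w_i\mid i\in I\}.$$
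Let $\psi$ be a clean formula over $x_1,\ldots,x_n$ whose free variables
have indices in $I$ and whose quantified variables have indices outside
$I$. Then $\gM,S,s\models\Tr(\psi)$ if, and only if, $\psi$ is $s$-true
under the assignment $x_i\mapsto[w_i]$.
\end{lemma}

\begin{proof}
By induction on $\psi$. The Boolean cases are immediate.

In the translation of an atom, the tests $\di_i\kn$ and $\di_j\kn$ are
reached from $s$ through states of colour $0$ only. So $w_i$ and $w_j$
remain the only visited states of their colours, and by \eqref{name} the
tests say that the current state sees $w_i$ and $w_j$, respectively. Hence
$\Tr(Ex_ix_j)$ holds iff there are $u,v$ of colour $0$ with $Rsu$, $Ruv$,
$Ruw_i$ and $Rvw_j$, that is, iff $E^s[w_i][w_j]$. Likewise,
$\Tr(x_i=x_j)$ holds iff each state of $N$ sees both or neither of $w_i$
and $w_j$, that is, iff $[w_i]=[w_j]$.

Finally, $\Tr(\exists x_i\,\chi)$ holds iff $s$ sees a state $w$ of colour
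$i$ such that
$$\gM,S\cup\{s\},w\models\di_0(\kn\wedge\Tr(\chi)).$$
The only state of colour $0$ in $S\cup\{s,w\}$ is $s$. So by \eqref{name},
$\Tr(\exists x_i\,\chi)$ holds iff $\gM,S\cup\{s,w\},s\models\Tr(\chi)$
for some $i$-switch $w$. Since $i\notin I$ and $\chi$ does not quantify
$x_i$, the induction hypothesis applies with $I\cup\{i\}$ and $w_i=w$. It
turns the last condition into the $s$-truth of $\chi$ for some value of
$x_i$ in $D_i$.
\end{proof}

Taking $I=S=\emptyset$, we can read off the conjuncts of $\Red(\varphi)$
at $s$ with empty memory. Conjunct (1) says that $s$ has colour $0$. Given
this, (2) says that $D_1\neq\emptyset$, (3) says that $D_1=\cdots=D_n$,
and (4) says that $\varphi$ is $s$-true.

\begin{lemma}\label{reduction}
A clean sentence $\varphi$ has a model if, and only if,
$\Red(\varphi)\in{}$\logicsat.
\end{lemma}

\begin{proof}
If $\gM,\emptyset,s\models\Red(\varphi)$, then all variables range over
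the same nonempty set $D_1$. This set, with the restriction of $E^s$, is a
model of $\varphi$.

Conversely, let $\dia{A,E^A}$ be a model of $\varphi$. We extend it to a
frame (Figure~\ref{frame}) with new states $s$, $c_0,\ldots,c_n$, and
$(a,i)$ for $a\in A$ and $1\leq i\leq n$:
\begin{center}
\begin{tabular}{l|l}
state & successors\\ \hline
$s$ & $c_0$, all elements of $A$, all pairs $(a,i)$\\
$a\in A$ & $c_0$, all $b$ with $E^Aab$, the pairs $(a,1),\ldots,(a,n)$\\
$(a,i)$ & $c_i$ and $s$\\
$c_i$ & $c_{i-1}$ if $i>0$, none if $i=0$
\end{tabular}
\end{center}
Each $c_i$ has height $i$. Every other state reaches a cycle through $s$,
so has infinite height. Therefore $s$ and the elements of $A$ have colour
$0$, each $(a,i)$ has colour $i$, and $c_0$ has no colour. From the table,
$N=A$, the $i$-switches are the pairs $(a,i)$, and $[(a,i)]=\{a\}$. So
every $D_i$ is the set of singletons of $A$, and $E^s\{a\}\{b\}$ holds iff
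$E^Aab$. Thus $a\mapsto\{a\}$ is an isomorphism, $\varphi$ is $s$-true,
and all four conjuncts hold at $s$.
\end{proof}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[>=latex]
\node (s)  at (0,0)      {$s$};
\node (a)  at (-1,2.6)   {$a$};
\node (b)  at (1,2.6)    {$b$};
\node (a1) at (-3.4,1.3) {$(a,1)$};
\node (a2) at (-1.7,1.3) {$(a,2)$};
\node (b1) at (1.7,1.3)  {$(b,1)$};
\node (b2) at (3.4,1.3)  {$(b,2)$};
\node (c2) at (5.3,2.6)  {$c_2$};
\node (c1) at (5.3,1.3)  {$c_1$};
\node (c0) at (5.3,0)    {$c_0$};
\draw[->,very thick] (a) -- (b);
\foreach \x in {a,b}         \draw[->]  (s) -- (\x);
\foreach \x in {a1,a2}       \draw[->]  (a) -- (\x);
\foreach \x in {b1,b2}       \draw[->]  (b) -- (\x);
\foreach \x in {a1,a2,b1,b2} \draw[<->] (s) -- (\x);
\draw[->] (c2) -- (c1);
\draw[->] (c1) -- (c0);
\end{tikzpicture}
\end{center}
\caption{The frame for $A=\{a,b\}$, $E^A=\{(a,b)\}$ and $n=2$. Edges
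entering the chain are not drawn.}
\label{frame}
\end{figure}

As $\Red(\varphi)$ is computable from $\varphi$, Lemma~\ref{reduction}
reduces first-order satisfiability with one binary relation to \logicsat.
This proves:

\begin{theorem}[Hoffmann \cite{hoffmann15}]
The problem \logicsat is undecidable.
\end{theorem}

\section{Closing Remarks}

Both constructions in Lemma~\ref{reduction} preserve finiteness. By
Trakhtenbrot's theorem (see \cite{bgg97}), it is undecidable whether a
sentence with one binary relation has a finite model. Hence satisfiability
of \logic on finite frames is undecidable too. We also recover the failure
of the finite model property, shown in \cite{hoffmann15} by a separate
formula: apply $\Red$ to a clean sentence stating that $E$ is irreflexive,
transitive and serial.

Hoffmann ends by considering a memory limited to the last $m$ visited
states. Our translation shows that this variant is undecidable for each
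$m\geq 9$. We use Kahr's theorem \cite[Section~3.1]{bgg97}: satisfiability
is undecidable for prenex $\forall\exists\forall$ sentences with one binary
and arbitrarily many unary relation symbols. Let $n=3$, call the unary
symbols $P_4,P_5,\ldots$, and put
$$\Tr(P_lx_i)=\di_0(\di_i\kn\wedge\di_l\top).$$
By \eqref{name}, Lemma~\ref{truth} extends to these atoms if $P_lX$ is
read as ``some $u\in X$ with $Rsu$ sees a state of colour $l$''. In the
frame of Lemma~\ref{reduction}, we prolong the chain and let $a$ see
$c_{l+1}$, which has colour $l$, exactly when $P_l$ holds of $a$. This
changes no existing colour, switch or value, and makes $P_l$ hold of
$\{a\}$ iff it holds of $a$. Now a quantifier takes two steps and an atom
at most three, so every $\kn$ in $\Red(\varphi)$, except inside $\bot$ and
$\top$, lies under at most nine modalities. Limiting the memory therefore
does not affect the truth of $\Red(\varphi)$. We have not tried to find
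the least such $m$.

\end{document}
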